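# Sharp Bounds for Time Aggregation in Stochastic Production Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Merging all periods of a stochastic production problem leaves a one-period simple recourse problem. We ask how much of the expected holding cost can be lost in this step. We assume that the data other than demand are constant over time, that production is a cost, and that the required production rate is at least mean demand. With weights given by the tails of the discount sequence, the true holding cost is at most a universal multiple of the aggregate one.

For stationary demand we find the best multiple for every horizon and discount factor ρ. It equals 1 + 2ρ over an infinite horizon. For independent, identically distributed demand the multiple is below π²/6, which is best possible when many products share a convex holding cost. For one product over an infinite horizon, with independent demand errors drawn from a common normal scale mixture, the best multiple valid for all ρ is √(π/2). Poisson demand can exceed this last constant.

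## 1. Introduction

Birge [1] reduced a capacitated multi-stage production problem to a single period by summing its rows with discount weights. He bounded the error of the resulting deterministic problem by the method of Zipkin [14]. He also proposed, without analysis, an intermediate problem in which time is aggregated but demand remains random. In that problem the whole demand process is represented by one weighted sum. Surpluses in some periods cancel shortages in others, so holding cost disappears. Our question is how much of it can disappear.

Earlier work gives bounds of a different kind. Grinold [6] aggregated periods with discount weights to correct end effects. Birge [2], Wright [13] and Kuhn [8] bound aggregation errors by quantities computed from the instance, as do Santosuosso, Teng and Wogrin [12] in recent work on dispatch with storage. Bitran and Yanasse [3] obtain relative errors for deterministic approximations under commonly used demand distributions. We know of no earlier worst-case ratio for merging all periods that is independent of the horizon, the costs and the demand distribution.

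The question reduces to reversing Jensen's inequality along the path of cumulative demand. For stationary demand our argument is related to the strong converse inequalities of approximation theory (Ditzian and Ivanov [4]). For independent demand the closest sharp results are those of Mattner [11], who compares the mean absolute deviation of a sum with that of one term, and Eskenazis, Nayar and Tkocz [5], who compare weighted sums of normal scale mixtures. We must instead compare a randomly stopped sum with a discounted sum.

Section 2 defines the problems and computes their values. Section 3 proves three sharp bounds. Section 4 applies the bounds to Birge's example and examines the assumptions.

## 2. Problem Definition and Aggregate Values

Let either $2\le T<\infty$ and $0<\rho\le1$, or $T=\infty$ and $0<\rho<1$. With constant data and no initial stock, the problem of [1] is

$$z^*=\max\ E\sum_{t=1}^T\rho^{t-1}(px_t-qo_t-hi_t^+) \tag{1}$$

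subject to

$$x_t-o_t\le k,\qquad y_t=y_{t-1}+x_t,\qquad y_t\ge tb,\qquad i_t^+-i_t^-=y_t-(d_1+\dots+d_t).$$

Here $y_0=0$. Production $x_t$, overtime $o_t$, cumulative production $y_t$, inventory $i_t^+$ and back orders $i_t^-$ are nonnegative functions of $d_1,\dots,d_t$. The demands are integrable and have a common mean $\mu\ge0$. Unless otherwise stated, we assume

$$p\le0,\qquad q\ge0,\qquad h>0,\qquad \delta:=b-\mu\ge0. \tag{2}$$

The example in [1] satisfies (2).

Define

$$A=\sum_{t=1}^T\rho^{t-1},\qquad w_n=\frac{\rho^{n-1}}A,\qquad \alpha_t=\sum_{n=t}^Tw_n,\qquad M=\sum_{t=1}^T\alpha_t .$$

Let $N$ be independent of demand, with $P(N=n)=w_n$ for $1\le n\le T$. Then $\alpha_t=P(N\ge t)$ and $M=EN$. The aggregate problem is

$$\hat z=\max\ A\,(pX-qO-hEI^+) \tag{3}$$

subject to

$$X-O\le k,\qquad Y=MX,\qquad Y\ge Mb,\qquad I^+-I^-=Y-D,$$

where $D=\sum_t\alpha_td_t$. All variables are nonnegative, and only $I^+$ and $I^-$ depend on $D$. We write $\bar z$ for the value when $D$ is replaced by its mean.

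For $T=\infty$ we have $\alpha_t=\rho^{t-1}$, and (3) is problem (33) of [1]. For finite $T$ we have made one change. Birge uses $\alpha_t$ on the cumulative production rows and $\rho^{t-1}$ on the inventory rows, while we use $\alpha_t$ on both. Some change is necessary. If $T=2$, $\rho=b=1$, and demand alternates between 0 and 2 with a random phase, the original weights give holding cost zero, while the true cost is $h/2$.

Put

$$\xi_t=b-d_t,\qquad S_n=\sum_{t=1}^n\xi_t,\qquad W=\sum_t\alpha_t\xi_t=\sum_nw_nS_n .$$

The sum $\sum\rho^{t-1}x_t$ is a nonnegative combination of the $y_t$, so it is at least $Ab$ in any feasible plan. It follows that $\sum\rho^{t-1}o_t\ge A(b-k)^+$. Also $i_t^+\ge S_t^+$. The plan $x_t=b$ attains all these bounds and is therefore optimal. Likewise $X=b$ is optimal in (3). With $z_0=A(pb-q(b-k)^+)$, we obtain

$$z^*=z_0-H,\qquad \hat z=z_0-\hat H,\qquad \bar z=z_0-\bar H,$$

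where

$$H=hA\,ES_N^+,\qquad \hat H=hA\,EW^+,\qquad \bar H=hA\,EW=hAM\delta. \tag{4}$$

Jensen's inequality gives $\bar H\le\hat H\le H$. Under (2), then, aggregation finds the correct plan but understates its holding cost. Any bound $H\le C\hat H$ yields

$$\hat z-(C-1)\hat H\le z^*\le\hat z. \tag{5}$$

## 3. Bounds on the Aggregation Error

We begin with demands that may be arbitrarily dependent. Let $u_j$ be the renewal sequence of $N$. That is, $u_j=0$ for $j<0$, $u_0=1$, and $u_j=\sum_nw_nu_{j-n}$ for $j\ge1$. Define

$$K=\sum_{n=1}^Tw_n\sum_{j\ge0}|u_j-u_{j-n}|. \tag{6}$$

This number depends only on $T$ and $\rho$.

**Proposition 1:** *Assume (2), and let the demands be the first $T$ terms of an infinite strictly stationary sequence. Then*

$$H\le K\hat H-\tfrac12(K-1)\bar H. \tag{7}$$

*For every $T$, $\rho$ and $\theta\in[0,1]$, there are such problems with bounded nonnegative demand and $\bar H=\theta\hat H$ in which $H/\hat H$ is arbitrarily close to $K-\frac12(K-1)\theta$. Moreover, $K=1+2\rho$ if $T=\infty$, and $K\le e+2$ always.*

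**Proof:** Let $a(\zeta)=\sum_t\alpha_t\zeta^{t-1}$, so that

$$(1-\zeta)a(\zeta)=1-\sum_nw_n\zeta^n .$$

Since $w_1>0$, the right side vanishes in the closed unit disk only at $\zeta=1$, and $a(1)=M>0$. For finite $T$, the series $1/a(\zeta)=\sum_jv_j\zeta^j$ therefore has absolutely summable coefficients. For $T=\infty$ it equals $1-\rho\zeta$. The renewal equation gives $v_j=u_j-u_{j-1}$.

Set $W_j=\sum_t\alpha_t\xi_{j+t}$ for $j\ge0$. Each $W_j$ is distributed as $W$. Inverting the convolution gives, in $L^1$,

$$\xi_t=\sum_{j\ge0}v_jW_{t-1+j},\qquad S_n=\sum_{j\ge0}c_{nj}W_j,\qquad c_{nj}=u_j-u_{j-n}. \tag{8}$$

We have $\sum_jc_{nj}=n/M$, so $\sum_{n,j}w_nc_{nj}=1$. By (6), the positive terms of this double sum total $(K+1)/2$ and the negative terms total $-(K-1)/2$. Subadditivity of the positive part now gives

$$ES_N^+\le\tfrac12(K+1)EW^++\tfrac12(K-1)EW^- .$$

Substituting $EW^-=EW^+-EW$ proves (7).

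To show sharpness, take independent $W_j$ equal to $1$ with probability $\varepsilon$, to $-1$ with probability $(1-\theta)\varepsilon$, and to 0 otherwise. Define $\xi_t$ by (8), and put $b=\sum|v_j|$ and $d_t=b-\xi_t$. These demands are stationary, bounded and nonnegative, and $W=W_0$. Hence $\delta\ge0$ and $\bar H=\theta\hat H$. Considering the event that exactly one of $W_0,\dots,W_J$ is nonzero, we find

$$\frac{ES_n^+}{\varepsilon}\ge(1-2\varepsilon)^J\sum_{j\le J}\big(c_{nj}^++(1-\theta)c_{nj}^-\big)-2\sum_{j>J}|c_{nj}|.$$

Let $\varepsilon\to0$ and then $J\to\infty$. Since $EW^+=\varepsilon$, Fatou's lemma in $n$ gives the stated ratio.

If $T=\infty$, then $u_j=1-\rho$ for $j\ge1$. Thus $\sum_j|c_{nj}|=1+\rho+(n-1)(1-\rho)$, and $K=1+2\rho$.

It remains to bound $K$ for finite $T$. Write $K=1+\sum_{j\ge1}\Delta_j$, where $\Delta_j=E|u_{j-N}-u_j|$ is the mean absolute deviation of $u_{j-N}$. Let $\omega_m$ be the maximum minus the minimum of $u_j$ on the block $B_m=\{(m-1)T+1,\dots,mT\}$.

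On $B_1$ the renewal equation gives the increasing sequence $u_j=A^{-1}(1+\rho^T/A)^{j-1}$. For $j\in B_1$, the only value of $u_{j-N}$ above its mean is $u_0=1$, so $\Delta_j\le2w_j$. For $j\in B_{m+1}$, all values of $u_{j-N}$ are averages of values on $B_m$, so $\Delta_j\le\omega_m/2$. Consequently,

$$K\le3+\frac T2\sum_{m\ge1}\omega_m. \tag{9}$$

Since $T\rho^T\le A$ and $A^2\ge T^2\rho^{T-1}$,

$$T\omega_1\le\frac TA\big(e^{T\rho^T/A}-1\big)\le(e-1)\frac{T^2\rho^T}{A^2}\le e-1 .$$

We bound the later blocks by Doeblin's argument. Start at $mT+s$, with $1\le s\le T$, and move downward by independent copies of $N$. The probability of entering $B_m$ at its $i$th point is

$$P_{si}=w_{T+1-i}\sum_{r=1}^{\min(s,i)}\rho^{r-1}u_{s-r},$$

and $u_{mT+s}=\sum_iP_{si}u_{(m-1)T+i}$. If $s\le i$, the displayed sum equals $Au_s\ge1$. If $s>i$, it is at least $P(N\le i)$, because each $u_{s-r}\ge1/A$. Every row of the stochastic matrix $(P_{si})$ thus dominates the vector with entries $w_{T+1-i}P(N\le i)$.

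This vector has mass $P(N+N'\le T+1)$, where $N'$ is an independent copy of $N$. The mass is at least $1/2$, since $N$ is stochastically no larger than a uniform variable on $\{1,\dots,T\}$. Hence $\omega_{m+1}\le\omega_m/2$, and (9) gives $K\le e+2$. ∎

For $T=\infty$ the extremal demand is $d_t=b-W_{t-1}+\rho W_t$. A rare disturbance is reversed one period later, with interest, and leaves discounted demand unchanged. Independence rules out this behavior.

The next bound also covers several products. In that case $x_t,y_t,d_t,b,p$ and the inventories are vectors, and the capacity row applies to total production. The holding cost is $h(i_t^+)$, where $h$ is a norm that is nondecreasing on the nonnegative orthant. If $p\le0$ and $\delta\ge0$ coordinatewise, the argument of Section 2 gives $H=A\,Eh(S_N^+)$ and $\hat H=A\,Eh(W^+)$. Define

$$M_n=\alpha_1+\dots+\alpha_n,\qquad L=\sum_{n=1}^Tw_n\frac n{M_n}. \tag{10}$$

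**Proposition 2:** *Assume (2), with one or several products, and let demand be independent and identically distributed over time. Then $H\le L\hat H$ and $L<\pi^2/6$. For each $T$ and $\rho$, no constant smaller than $L$ is valid for all numbers of products and all such norms. If $T=\infty$, then $L\to\pi^2/6$ as $\rho\to1$.*

**Proof:** We average over permutations, as in Marshall and Proschan [10]. Since $E[\xi_t\mid S_n]=S_n/n$ for $t\le n$,

$$E[W\mid S_n]=\frac{M_n}nS_n+(M-M_n)\delta .$$

The map $s\mapsto h(s^+)$ is convex, nondecreasing and positively homogeneous. Therefore $Eh(W^+)\ge(M_n/n)Eh(S_n^+)$, and averaging over $n$ gives $H\le L\hat H$.

The ratios $\alpha_{t+1}/\alpha_t$ are nonincreasing and $\alpha_1=1$. Thus $\alpha_t\ge\alpha_n^{(t-1)/(n-1)}$ for $t\le n$ and $n\ge2$. The mean of a convex function over equally spaced points of $[0,1]$, endpoints included, is at least its integral. (The mean is the integral of its Bernstein polynomial, which dominates it.) Hence $M_n/n\ge\int_0^1\alpha_n^x\,dx$. Equivalently,

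$$\frac n{M_n}\le f(\alpha_n),\qquad f(a)=\frac{-\log a}{1-a},\quad f(1)=1,$$

and this also holds for $n=1$. Since $f$ is strictly decreasing and $w_n=\alpha_n-\alpha_{n+1}$, we get $L<\int_0^1f=\pi^2/6$.

For $T=\infty$ we have $n/M_n=f(\alpha_{n+1})/f(\rho)$. So $L\ge\pi^2/(6f(\rho))$, which gives the limit.

For sharpness, take $m$ products. In period $t$, an independently and uniformly chosen product $J_t$ has demand 0, and every other product has demand 1. Let $b=\mu$, and let

$$h(x)=\max_{n\le\min(m,T)}\ \frac{\text{sum of the $n$ largest }|x_i|}{M_n}.$$

We always have $h(W^+)\le M$. If $J_1,\dots,J_n$ are distinct, then

$$h(W^+)\le1+M-M_n,\qquad h(S_n^+)\ge\Big(1-\frac nm\Big)\frac n{M_n}.$$

For fixed $n$, this event has probability tending to one as $m\to\infty$. Thus $\limsup Eh(W^+)\le1$, and Fatou's lemma gives $\liminf Eh(S_N^+)\ge L$. ∎

We now return to one product. A *normal scale mixture* is the product of a standard normal variable and an independent nonnegative variable. The class contains the normal, Laplace, Student and symmetric stable laws [5].

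Following Haagerup's treatment of the Khintchine inequality [7], we use the formula

$$E|V|=\frac2\pi\int_0^\infty\big(1-\operatorname{Re}Ee^{isV}\big)\,d\nu(s),\qquad d\nu(s)=\frac{ds}{s^2}. \tag{11}$$

Two inequalities are needed. The first will remove the discount factor from the problem, and the second will identify the normal law as the extreme case. Put

$$C_0=\sqrt{\pi/2},\qquad g(y)=\frac{2y}{1+2y}.$$

**Lemma 1:** *If $0\le y\le y'$ and $\tau=\sqrt{(g(y)^2+g(y')^2)/2}$, then*

$$2(1-\tau)^2\tanh\frac{y'-y}2\le\frac{g(y')-g(y)}2 .$$

**Proof:** Assume $y<y'$. Put

$$P=1-g(y),\quad Q=1-g(y'),\quad B=\frac{P+Q}2,\quad \Delta=\frac{P-Q}2,\quad R=1-\tau .$$

Then $x=(y'-y)/2$ equals $\Delta/(2PQ)$, and the claim is $R^2\le PQ\,x\coth x$. From $\sinh x\le xe^{x^2/6}$ we get

$$x^2\coth^2x=x^2+\frac{x^2}{\sinh^2x}\ge1+\frac{2x^2}3 .$$

It therefore suffices to show that $R^4\le(PQ)^2+\Delta^2/6$.

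Since $\tau^2=(1-B)^2+\Delta^2$, we have $0\le R\le B$. With $\sigma=B+R$,

$$\Delta^2=(B-R)(2-\sigma),\qquad PQ=B^2-\Delta^2=R^2-2(B-R)(1-\sigma).$$

If $\sigma\ge1$, then $PQ\ge R^2$ and we are done. If $\sigma<1$, then $B-R\le\Delta^2$ and $4R^2(1-\sigma)\le\sigma^2(1-\sigma)\le4/27<1/6$. Hence

$$(PQ)^2\ge R^4-4R^2(1-\sigma)(B-R)\ge R^4-\Delta^2/6 .\qquad∎$$

**Lemma 2:** *If $\Psi\ge0$ and $\Psi(s)/s^2$ is nonincreasing on $(0,\infty)$, then*

$$\int\Big(g(\Psi)^2+\tfrac12g(\Psi)\Big)d\nu\le C_0\int\big(1-e^{-\Psi}\big)d\nu .$$

**Proof:** Let $\gamma(x)=\nu\{s:2\Psi(s)>x^2\}$. For $c>1$, the inequality $2\Psi(s)>c^2x^2$ implies $2\Psi(s/c)>x^2$. Thus $\gamma(cx)\le\gamma(x)/c$, so $x\gamma(x)$ is nonincreasing. Integrating over level sets, the two integrals in the lemma are

$$\int_0^\infty\frac{1+5x^2}{(1+x^2)^3}\,x\gamma(x)\,dx\qquad\text{and}\qquad\int_0^\infty e^{-x^2/2}\,x\gamma(x)\,dx .$$

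A nonnegative nonincreasing function is a mixture of indicators of initial intervals, so it suffices to compare the two kernels on such intervals (Hardy's lemma). That is, we must show that

$$J(x):=C_0\int_0^xe^{-r^2/2}dr-\arctan x-\frac{x^3}{(1+x^2)^2}\ge0\qquad(x>0).$$

First let $x\le1$. Since $C_0>5/4$, the first term is at least $\frac54x-\frac5{24}x^3$. Also $x^3/(1+x^2)^2\le x/4$, and

$$x-\arctan x=x^3\int_0^1\frac{r^2\,dr}{1+x^2r^2}\ge\Big(1-\frac\pi4\Big)x^3\ge\frac5{24}x^3 .$$

Together these give $J(x)\ge0$.

Now let $x\ge1$. The derivative $J'(x)$ has the sign of $\ell(x^2)$, where

$$\ell(y)=\log\frac{C_0e^{-y/2}(1+y)^3}{1+5y}.$$

We have $\ell(1)>0$, because $8\pi>9e$. The derivative $\ell'(y)$ has the sign of $-5y^2+14y-5$, so on $[1,\infty)$ the function $\ell$ first increases and then decreases to $-\infty$. Hence $J$ first increases and then decreases on $[1,\infty)$. Since $J(1)\ge0$ and $J(\infty)=0$, it is nonnegative there. ∎

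**Proposition 3:** *Assume (2), with one product and $T=\infty$. Let the errors $d_t-\mu$ be independent copies of an integrable normal scale mixture. Then, for every $\rho\in(0,1)$,*

$$H\le\sqrt{\pi/2}\;\hat H. \tag{12}$$

*For normal demand with $b=\mu$, the ratio $H/\hat H$ tends to $\sqrt{\pi/2}$ as $\rho\to1$.*

**Proof:** Put $\eta_t=\mu-d_t$, $R_n=\sum_{t\le n}\eta_t$ and $V=\sum_t\rho^{t-1}\eta_t$. We first show that

$$E|R_N|\le C_0E|V|. \tag{13}$$

Let $\varphi$ be the characteristic function of $\eta_1$. As a function of $s^2$ it is a Laplace transform. Hence $-\log\varphi$ is a nondecreasing concave function of $s^2$ that vanishes at zero. The characteristic function of $V$ is $e^{-\Psi}$, where

$$\Psi(s)=-\sum_{j\ge0}\log\varphi(\rho^js).$$

The series converges because $\eta_1$ is integrable. It follows that $\Psi$ is nondecreasing, that $\Psi(s)/s^2$ is nonincreasing, and that $-\log\varphi(s)=\Psi(s)-\Psi(\rho s)$.

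We may assume that $\eta_1$ is not identically zero. Let

$$F(s)=1-Ee^{isR_N}=\frac{1-\varphi(s)}{1-\rho\varphi(s)}.$$

Direct calculation gives

$$(1-\rho)F(s)=\Big(\frac1{\beta_1}+\frac1{\beta_2}\Big)^{-1},\qquad\beta_1=\frac{2(1-\rho)}{1+\rho},\qquad\beta_2=2\tanh\frac{\Psi(s)-\Psi(\rho s)}2 .$$

By the Cauchy–Schwarz inequality, $(1/\beta_1+1/\beta_2)^{-1}\le\tau^2\beta_1+(1-\tau)^2\beta_2$ for every real $\tau$. Choose $\tau$ as in Lemma 1, with $y=\Psi(\rho s)$ and $y'=\Psi(s)$. Writing $\Gamma=g\circ\Psi$, we obtain

$$F(s)\le\frac{\Gamma(s)^2+\Gamma(\rho s)^2}{1+\rho}+\frac{\Gamma(s)-\Gamma(\rho s)}{2(1-\rho)}. \tag{14}$$

Both $\Gamma$ and $\Gamma^2$ are $\nu$-integrable, by Lemma 2 and (11). Replacing $s$ by $\rho s$ in an integrand multiplies its $\nu$-integral by $\rho$. The discount factor therefore cancels when (14) is integrated, and Lemma 2 gives

$$\int F\,d\nu\le\int\Big(\Gamma^2+\tfrac12\Gamma\Big)d\nu\le C_0\int\big(1-e^{-\Psi}\big)d\nu .$$

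By (11), this is (13). It proves (12) when $\delta=0$.

For $\delta>0$ we replace the drift by normal noise. Put $m=\delta/(1-\rho)$, so that $S_n=R_n+n\delta$ and $W=V+m$. Let $Z_n$ be an independent random walk whose steps are centered normal with variance $m^2(1-\rho^2)$. The discounted sum of its steps is distributed as $mG$, with $G$ standard normal. The steps of $R_n+Z_n$ are again normal scale mixtures, so (13) gives

$$E|R_N+Z_N|\le C_0E|V+mG|. \tag{15}$$

We compare each side of (15) with its counterpart under drift. By (11),

$$E|V+m|-E|V+mG|=\frac2\pi\int e^{-\Psi(s)}\big(e^{-m^2s^2/2}-\cos ms\big)d\nu(s).$$

The integral of $(e^{-r^2/2}-\cos r)/r^2$ over any interval $(0,x)$ is nonnegative. Indeed, the integrand is nonnegative up to $\pi/2$, and $-\int_{\pi/2}^xr^{-2}\cos r\,dr\ge0$ for $x\ge\pi/2$ because $r^{-2}$ decreases. Since $e^{-\Psi}$ is nonincreasing, Hardy's lemma yields

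$$E|V+mG|\le E|W|. \tag{16}$$

For the other side, symmetry gives

$$E|S_n|=E\max(|R_n|,n\delta),\qquad E|R_n+Z_n|\ge E\max(|R_n|,E|Z_n|).$$

Put $x=(1-\rho)n$ and $a=\sqrt{2(1+\rho)/\pi}$. Then

$$E|S_n|-E|R_n+Z_n|\le(n\delta-E|Z_n|)^+=m(x-a\sqrt x)^+\le\frac{4mx^2}{27a^2}.$$

The last step maximizes $r^2-ar^3$ over $r=x^{-1/2}$. Since $(1-\rho)^2EN^2=1+\rho$, averaging over $n$ gives

$$E|S_N|\le E|R_N+Z_N|+\frac{2\pi}{27}m. \tag{17}$$

Now $2\pi/27<1/4<C_0-1$, and $ES_N=EW=m$. Combining (15)–(17),

$$2ES_N^+=E|S_N|+m\le C_0\big(E|W|+m\big)=2C_0EW^+ ,$$

which is (12).

For normal demand with $\delta=0$, we have $H/\hat H=\sqrt{1+\rho}\;E\sqrt{(1-\rho)N}$. As $\rho\to1$, the variable $(1-\rho)N$ has mean one and converges in law to a standard exponential. The ratio therefore tends to $\sqrt2\cdot\sqrt\pi/2=C_0$. ∎

Under the assumptions of Proposition 3, the single period retains more than 79 percent of the holding cost, however slowly the future is discounted.

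## 4. Example and Extensions

The example of [1] has $p=-19$, $h=0.4$, $b=9500$ and $k=20000$, with demand uniform on $[8000,10000]$. Its aggregate coefficients correspond to $T=3$ and $\rho=0.9$. We take the demands to be independent. Then $z_0=-489155$ and, after rounding,

$$(\alpha_1,\alpha_2,\alpha_3)=(1,\ 0.6310,\ 0.2989),\qquad \bar H=1046,\qquad \hat H=1071.4,\qquad L=1.2409 .$$

Proposition 2 and (5) give

$$-490485\le z^*\le-490226 .$$

This interval has width 259, while the interval reported in [1] has width 243611. Direct evaluation of (4) gives $H=1094.5$, so $z^*$ is about $-490250$.

**Poisson demand.** One might expect (12) to hold for all independent, identically distributed demands. It does not. Let $T=\infty$ and $b=\mu$, and let $d_t$ be Poisson with mean $\lambda(1-\rho)$. Put $\kappa(r)=\lambda(r-1+e^{-r})$.

As $\rho\to1$, characteristic functions show that $S_N$ and $W$ converge in law to variables $S_*$ and $W_*$. Here $S_*$ is the Lévy process with Laplace exponent $\kappa$, observed at an independent standard exponential time. The variable $W_*$ has cumulant generating function $\int_0^1\kappa(rx)\,dx/x$. The variances stay bounded, so $H/\hat H\to ES_*^+/EW_*^+$.

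For a Lévy process with no upward jumps and nonmonotone paths, the density at a standard exponential time is $e^{-ax}/\kappa'(a)$ for $x>0$, where $a>0$ solves $\kappa(a)=1$ (Kyprianou [9, Corollary 8.9]). As $\lambda\to\infty$ we have $a\sim\sqrt{2/\lambda}$, and Taylor expansion gives

$$\frac{ES_*^+}{\sqrt\lambda}=\frac{(a-1+e^{-a})^{3/2}}{a^2(1-e^{-a})}=2^{-3/2}\big(1+O(\lambda^{-3/2})\big).$$

The variable $W_*$ has mean zero and cumulants $(-1)^j\lambda/j$ for $j\ge2$. Let $\chi$ be the characteristic function of $W_*/\sqrt{\lambda/2}$. Uniformly for $0\le s\le\log\lambda$,

$$\operatorname{Re}\chi(s)=e^{-s^2/2}\Big(1+\frac{s^4}{24\lambda}-\frac{s^6}{81\lambda}+O\big(\lambda^{-3/2}(s^5+s^9)\big)\Big).$$

Also $|Ee^{isW_*}|=\exp\big(-\lambda\int_0^s(1-\cos r)\,dr/r\big)$ is nonincreasing in $s$. Hence $|\chi(s)|=O(e^{-(\log\lambda)^2/2})$ for $s\ge\log\lambda$. Formula (11) now gives

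$$\frac{EW_*^+}{\sqrt\lambda}=\frac1{2\sqrt\pi}\Big(1-\frac1{24\lambda}+\frac1{27\lambda}+O(\lambda^{-3/2})\Big).$$

Therefore

$$\lim_{\rho\to1}\frac H{\hat H}=\sqrt{\frac\pi2}\Big(1+\frac1{216\lambda}+O(\lambda^{-3/2})\Big), \tag{18}$$

which exceeds $\sqrt{\pi/2}$ for large $\lambda$.

**The production requirement.** The condition $b\ge\mu$ cannot be dropped from Proposition 1. In its sharpness construction, let the $W_j$ take only the values 0 and $-1$, the latter with small probability. Then $\hat H=0$. Since $c_{11}=w_1-1<0$, the same estimate shows that $H>0$.

**Positive revenue.** Bounds remain available when $p>0$, where an optimal plan may react to demand. Let $T=\infty$ and $\beta=p(1-\rho)/h\in(0,1)$. Keep the other conditions in (2) and the definitions in (4), and admit plans with finite expected discounted production.

A feasible plan has $y_t=tb+r_t$ with $r_t\ge0$. It pays at least as much for overtime as the plan $x_t=b$, and its extra revenue is $\beta h\sum\rho^{t-1}r_t$. Since

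$$(S_t+r_t)^+-\beta r_t\ge(1-\beta)S_t^++\beta S_t,$$

its value is at most $z_0-(1-\beta)H-\beta\bar H$. The plan $x_t=b$ has value $z_0-H$. Thus, with $C$ equal to whichever of $K$, $L$ and $C_0$ applies,

$$z_0-C\hat H\le z^*\le z_0-(1-\beta)\hat H-\beta\bar H. \tag{19}$$

We do not claim that (19) is sharp.

## 5. Conclusions

When production is a cost and the required production rate covers mean demand, one suitably weighted period captures a fixed fraction of the expected holding cost of any stationary demand process. The exact worst case is determined by the renewal sequence of the discount weights. For independent, identically distributed demand, the best uniform factor is $\pi^2/6$ over multi-product problems. It is $\sqrt{\pi/2}$ over infinite-horizon, single-product problems whose errors are normal scale mixtures.

We have not found the best uniform factor for one product with an arbitrary independent, identically distributed demand. By (18) and Proposition 2, it is greater than $\sqrt{\pi/2}$ and at most $\pi^2/6$.

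## References

[1] Birge, J. R., "Aggregation bounds in stochastic production problems", Department of Industrial and Operations Engineering, The University of Michigan, Technical Report 83-13, 1983.

[2] Birge, J. R., "Aggregation bounds in stochastic linear programming", Mathematical Programming 31, 25–41, 1985.

[3] Bitran, G. R. and H. H. Yanasse, "Deterministic approximations to stochastic production problems", Operations Research 32, 999–1018, 1984.

[4] Ditzian, Z. and K. G. Ivanov, "Strong converse inequalities", Journal d'Analyse Mathématique 61, 61–111, 1993.

[5] Eskenazis, A., P. Nayar and T. Tkocz, "Gaussian mixtures: entropy and geometric inequalities", Annals of Probability 46, 2908–2945, 2018.

[6] Grinold, R. C., "Model building techniques for the correction of end effects in multistage convex programs", Operations Research 31, 407–431, 1983.

[7] Haagerup, U., "The best constants in the Khintchine inequality", Studia Mathematica 70, 231–283, 1981.

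[8] Kuhn, D., "Aggregation and discretization in multistage stochastic programming", Mathematical Programming 113, 61–94, 2008.

[9] Kyprianou, A. E., Fluctuations of Lévy Processes with Applications, second edition, Springer, 2014.

[10] Marshall, A. W. and F. Proschan, "An inequality for convex functions involving majorization", Journal of Mathematical Analysis and Applications 12, 87–90, 1965.

[11] Mattner, L., "Mean absolute deviations of sample means and minimally concentrated binomials", Annals of Probability 31, 914–925, 2003.

[12] Santosuosso, L., F. Teng and S. Wogrin, "Stochastic virtual power plant dispatch via temporally aggregated distributed predictive control with performance guarantees", arXiv:2603.19106, 2026.

[13] Wright, S. E., "Primal-dual aggregation and disaggregation for stochastic linear programs", Mathematics of Operations Research 19, 893–908, 1994.

[14] Zipkin, P., "Bounds for row-aggregation in linear programming", Operations Research 28, 903–916, 1980.
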